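# Counting Orthogonal Projections Controls Model Complexity in Manifold Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

A fitted manifold can reduce its projection distance by bending into the noise, and test data do not reveal this. The usual remedies restrict length, curvature or reach. This paper shows that the effect is governed by $m+\log N$, where $m$ is the dimension of the manifold and $N$ is the number of orthogonal projections of a point onto it. No bound on any geometric quantity is needed. The noise may follow any unknown log-concave sub-Gaussian law, which may be correlated and may depend on the signal. The bound is sharp up to a universal constant. It persists, up to logarithmic factors, when $N$ is only averaged over the data distribution. It follows that exact zeros of the orthogonality objective of Gerber and Whitaker absorb an amount of noise that is independent of the ambient dimension. Approximate zeros, in contrast, can absorb almost all of it. For curves, the counts at the observed points suffice. They yield a model selection rule with a dimension-free oracle inequality.

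**Keywords:** principal curve, manifold estimation, model selection, degrees of freedom, Kac–Rice formula, log-concave noise

## 1. Introduction

Many methods for nonlinear dimension reduction fit a low-dimensional manifold to high-dimensional observations and measure the fit by the distance from the data to the manifold. Principal curves and manifolds are the classical statistical formulation of this idea.

**Definition 1 (Principal Manifold, Hastie and Stuetzle, 1989)** *Let $g:\Lambda\to\mathbf R^D$ be smooth with closed image $M$, and let $\lambda_g(y)$ be a measurable choice of parameter of a point of $M$ nearest to $y$. Then $g$ is a principal manifold of $Y$ if $E[Y|\lambda_g(Y)]=g(\lambda_g(Y))$.*

The projection distance $d(M)^2=E\,\mathrm{dist}(Y,M)^2$ cannot by itself choose among fitted manifolds. A test point selects its own coordinate, so a manifold that winds through the noise does well on training and test data alike. Duchamp and Stuetzle (1996) showed that planar principal curves are saddle points of $d$, and posed the automatic choice of model complexity as an open problem. Most subsequent work constrains or penalizes length, curvature or reach (Kégl et al., 2000; Biau and Fischer, 2012; Fefferman et al., 2019; Delattre and Fischer, 2020; Meng and Eloyan, 2021; Meng and Perez, 2026).

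Gerber and Whitaker (2013) proposed to dispense with such constraints. They optimize over a smooth coordinate mapping $\lambda$, set $g(s)=E[Y|\lambda(Y)=s]$, and minimize

$$q(\lambda)^2=E\langle g(\lambda(Y))-Y,\,g'(\lambda(Y))\rangle^2 .$$

Their experiments suggest that orthogonality alone prevents overfitting. They suggested ranking the zeros of $q$ by projection distance, and left open whether the formulation is stable and how noise, curvature and sample size interact. Their theory identifies the minima of $q$, but does not limit how much noise a minimum can fit.

This paper supplies such a limit for arbitrary manifolds. Write $Y=X+\xi$, where $X$ is an arbitrary signal and $\xi$ is centered noise of size at most $\sigma$ in each direction. The total noise $E\|\xi\|^2$ can be as large as $D\sigma^2$. The quality of $M$ is its distance to the signal, $\delta(M)^2=E\,\mathrm{dist}(X,M)^2$. We prove inequalities of the form

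$$0\;\le\;\delta(M)^2-\big(d(M)^2-E\|\xi\|^2\big)\;\le\;\delta(M)\sqrt P+P. \tag{1}$$

The analogue in regression holds with $P=0$, which is why cross-validation works there. Let $N(y)$ be the number of orthogonal projections of $y$ onto $M$. With a universal constant $C$, the main cases of (1) are as follows.

| Noise | Information on the manifold | $P/(C\sigma^2)$ |
|---|---|---|
| log-concave | $N\le N_\infty$ almost everywhere | $m+\log N_\infty$ |
| log-concave | mean count on the data | $(m\log 2m+\log EN(Y))\log eD$ |
| log-concave | no ambiguity points | $m\log 2m$ |
| independent, bounded | $N(Y)\le N_Y$ almost surely | $m+\log N_Y$ |
| independent, bounded | no ambiguity points | $m$ |

In the last four rows, the condition involves only $M$ and the law of the observed $Y$. No margin is required between the data and the points where the projection becomes singular. Section 3 turns the count into a penalty for held-out data. This answers the question of Duchamp and Stuetzle in the signal-plus-noise model, given an upper bound on $\sigma$.

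Several lines of work are related. For nonconvex least squares, the degrees of freedom can exceed any function of the dimension (Janson et al., 2015). Hansen and Sokol (2014) describe the contribution of ambiguity points under Gaussian noise. Controlling a maximum through tubes or critical points goes back to Hotelling (1939) and the Kac–Rice formula (Azaïs and Wschebor, 2009). For algebraic varieties, the count is studied as the Euclidean distance degree and its real average (Draisma et al., 2016). Algebraic degree is known to bound tube volumes and covering numbers (Lotz, 2015; Zhang and Kileel, 2023). The closest precedents for our result on curves are Davies (1987) and Gross and Vitells (2010), who use the oscillation of a one-parameter test statistic to assess its maximum. We know of no earlier bound of type (1) in terms of the count alone, nor of a dimension-free bound that assumes only the absence of ambiguity points.

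## 2. Conditional Expectations on Flat Level Sets

Let $E\|X\|^2<\infty$, and let $\Omega$ be the interior of the support of $Y=X+\xi$. We consider two noise conditions.

- **(L)** Given $X$, the noise has a log-concave density, and $E[e^{\langle\theta,\xi\rangle}|X]\le e^{\sigma^2\|\theta\|^2/2}$ for all $\theta$.
- **(I)** Given $X$, the coordinates of the noise are independent, with symmetric unimodal densities supported in $[-\sigma,\sigma]$.

Both imply $E[\xi|X]=0$ and $Y\in\Omega$ almost surely. Condition (L) includes nondegenerate Gaussians with covariance at most $\sigma^2I$, and the uniform law on a ball of radius $\sigma\sqrt D$. Throughout, $C$ denotes a universal constant whose value may change.

Let $g:\Lambda\to\mathbf R^D$ be a $C^2$ immersion of a manifold without boundary of dimension $m\ge1$. Its image $M$ is assumed closed whenever nearest points are used. Self-consistency is not required.

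**Definition 2** *A parameter $s$ is a* foot *of $y$ if $Dg(s)^t(y-g(s))=0$, and $N(y)$ is the number of feet of $y$. A measurable $\lambda:\Omega\to\Lambda$ is* orthogonal *if $\lambda(y)$ is always a foot of $y$, and* regular *if it is also $C^1$. The noise* absorbed *by $\lambda$ is*

$$V(\lambda)=E\big\|E[\xi\,|\,X,\lambda(Y)]\big\|^2 .$$

Write $N_\infty$ for the essential supremum of $N$ on $\mathbf R^D$, and $N_Y$ for that of $N(Y)$. Let $N_{\min}(y)$ count only the nondegenerate local minima of $\|y-g(\cdot)\|^2$.

The mapping $\lambda_g$ is orthogonal. It is regular if $g$ is an embedding and every point of $\Omega$ has a unique nearest point, because the projection onto a $C^2$ submanifold is $C^1$ on any open set where it is unique (Dudek and Holly, 1994). A smooth zero of $q$ is regular whenever its conditional expectation curve is a $C^2$ immersion.

For the next three statements, assume (L), condition on $X$, and translate so that $X=0$. Let $\rho$ be the log-concave density of $\xi$. In a chart, the orthogonality equation reads $U(s)y=c(s)$ with $U=Dg^t$ and $c=Dg^tg$. Except where local minima are mentioned, we use only that $U$ and $c$ are $C^1$ and that $U$ has rank $m$.

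The idea is to compare different noise levels on one level set at a time. For $\tau>0$, the parameter $s$ is a foot of $x/\tau$ exactly when $x$ lies in the affine space

$$L_s(\tau)=\{x:U(s)x=\tau c(s)\}.$$

The function $J_s(x,\tau)=\det\partial_s[U(s)x-\tau c(s)]$ is a homogeneous polynomial of degree $m$ in $(x,\tau)$. For $h\ge0$ put

$$\psi_s(\tau;h)=\det(UU^t)^{-1/2}\int_{L_s(\tau)}h(x)\,|J_s(x,\tau)|\,\rho(x)\,d\mathcal H_{D-m}(x).$$

Apply the area formula to the projection $(s,x)\mapsto x$ from $\{(s,x):x\in L_s(\tau)\}$. For jointly measurable $h_s(x)\ge0$, this gives the Kac–Rice identity

$$E\sum_{s\text{ foot of }\xi/\tau}h_s(\xi)=\int_\Lambda\psi_s(\tau;h_s)\,ds. \tag{2}$$

The area formula also shows that almost every point has only nondegenerate feet.

We use three published facts.

- Marginals of log-concave densities are log-concave (Prékopa, 1973).
- A centered log-concave density on $\mathbf R^j$ satisfies $\sup p\le e^jp(0)$ (Fradelizi, 1997).
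- Under any log-concave probability measure, a polynomial $J$ of degree at most $m$ and a nonzero affine function $\ell$ satisfy (Carbery and Wright, 2001)

$$\|J\|_r\le(Cr)^m\|J\|_1\quad(r\ge1),\qquad \Pr(|\ell|\le\varepsilon\|\ell\|_2)\le C\varepsilon. \tag{3}$$

For $\theta\in\mathbf R^D$, put $W_\theta(x)=\max\{0,\langle\theta,x\rangle-\sigma^2\|\theta\|^2\}$.

**Lemma 3** *Let $p$ be the marginal of $\rho$ on a $j$-dimensional subspace containing $\theta$. For $1/2\le a\le1$,*

$$e^{(1-a)W_\theta(x)}p(x)\le e^{4j(1-a)}\,a^jp(ax).$$

**Proof** Let $S=\sup p$. Log-concavity gives $p((x+y)/2)\ge\sqrt{p(x)/S}\,p(y)$. Multiply by $e^{\langle\theta,x+y\rangle/2}$ and integrate over $y$. Using (L) on the left and Jensen's inequality on the right,

$$2^je^{\sigma^2\|\theta\|^2/2}\ge\sqrt{p(x)/S}\;e^{\langle\theta,x\rangle/2}.$$

Together with $p(x)\le S\le e^jp(0)$, this yields $p(x)\le(4e)^jp(0)e^{-W_\theta(x)}$. Hence

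$$p(ax)\ge p(x)^ap(0)^{1-a}\ge(4e)^{-j(1-a)}e^{(1-a)W_\theta(x)}p(x).$$

Finally, $a\ge4^{-(1-a)}$ on $[1/2,1]$, and $16e<e^4$. ■

Put $k=m^2+m+1$. Part (i) of the next lemma compares noise levels at a cost exponential in $k$. Parts (ii) and (iii) lower the exponent by using the degree of $J_s$.

**Lemma 4** *Fix $s$, $\theta$ and $\tau>0$, and drop the index $s$.*

*(i) If $h\ge0$ is a function of $\langle\theta,x\rangle$ and $1/2\le a\le1$, then*

$$\psi\big(\tau;he^{(1-a)W_\theta}\big)\le e^{4k(1-a)}\,\psi\big(a\tau;h(\cdot/a)\big).$$

*This remains true if both integrals are restricted to nondegenerate local minima.*

*(ii) If $0<\eta\le1/2$ and $h(x)=\exp\big(\tfrac\eta8(\langle\theta,x\rangle-2\sigma^2\|\theta\|^2)\big)$, then*

$$\psi(\tau;h)\le\frac{C^m}{\eta}\int_{1-\eta}^1\psi(a\tau;1)\,da.$$

*(iii) If $1\le\tau\le2$, then $\psi(\tau;1)\le(Cm)^m\psi(1;1)$.*

**Proof** We omit the common factor $\det(UU^t)^{-1/2}$.

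(i) The constraint, $h$, $W_\theta$ and $J$ depend on $x$ only through $Ux$, $\langle\theta,x\rangle$ and the $m^2$ entries of $\partial_s[U(s)x]$. By Fubini's theorem we may replace $\rho$ by its marginal $p$ on the span of these linear forms, which has dimension $j\le k$.

The map $x\mapsto ax$ takes $L(\tau)$ to $L(a\tau)$. It multiplies volume by $a^{j-m}$ and $J$ by $a^m$. Therefore

$$\psi(a\tau;h(\cdot/a))=\int_{L(\tau)}h(x)\,|J(x,\tau)|\,a^jp(ax)\,d\mathcal H_{j-m}(x),$$

and Lemma 3 applies. A foot is a nondegenerate local minimum when $\partial_s[Ux-\tau c]$ is negative definite. This condition involves the same linear forms and is invariant under the scaling.

(ii) Replacing $c$ by $\tau c$, assume $\tau=1$. On the convex set $\{(x,a):x\in L(a),\ 1-\eta\le a\le1\}$ consider the finite log-concave measure

$$d\nu=\eta^{-1}\rho(x)\,d\mathcal H_{D-m}(x)\,da,$$

with total mass $|\nu|$. The claim is $\psi(1;h)\le C^m\int|J|\,d\nu$.

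For $1-\eta/(2k)\le a\le1$, part (i) gives $\psi(1;h)\le e\,\psi(a;h(\cdot/a))$. Average over these $a$ and put $b=1-\eta/2$. Then

$$\psi(1;h)\le2ek\int_{\{a\ge b\}}h(x/a)\,|J(x,a)|\,d\nu. \tag{4}$$

Since $1/a\le2$, we have $h(x/a)^2\le e^{(1-b)W_\theta(x)}$.

Now apply Lemma 3 on the span of $\theta$ and the rows of $U$ only. This space has dimension at most $m+1$, and $1-b\le1/4$. The substitution $x\mapsto bx$ gives

$$\int_{L(a)}e^{(1-b)W_\theta}\rho\le e^{m+1}\int_{L(ba)}\rho .$$

For $a\in[b,1]$ we have $ba\in[1-\eta,1]$. Integrating over $a$ yields

$$\int_{\{a\ge b\}}h(x/a)^2\,d\nu\le C^m|\nu|.$$

If $|\nu|=0$, the claim follows from (4). Otherwise (3) gives $(\int J^2d\nu)^{1/2}\le C^m|\nu|^{-1/2}\int|J|\,d\nu$. Apply the Cauchy–Schwarz inequality in (4) and note that $2ek\le C^m$.

(iii) With $p$ as in (i), $\psi(\tau;1)=\int_{L(1)}|J(x,1)|\,\tau^jp(\tau x)$. Lemma 3 gives $\tau^jp(\tau x)\le e^{2k}p(x)$, so we may assume $\int_{L(1)}p>0$.

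Take norms under the probability measure on $L(1)$ proportional to $p$, and put $w(x)=\tau^jp(\tau x)/p(x)$. Then $\|w\|_\infty\le e^{2k}$. Lemma 3 on the row space of $U$, with $\theta=0$, gives

$$\|w\|_1=\frac{\tau^m\int_{L(\tau)}p}{\int_{L(1)}p}\le e^{2m}.$$

Let $r=m+2$, so that $k/r\le m$. By Hölder's inequality and (3),

$$\|Jw\|_1\le\|J\|_r\,\|w\|_\infty^{1/r}\|w\|_1^{1-1/r}\le(Cm)^m\|J\|_1 .$$ ■

**Corollary 5** *Let $\lambda$ be a measurable function of $\xi$ that is almost surely a foot of $\xi/\tau$. Put $V_\tau=E\|E[\xi|\lambda]\|^2$ and let $0<\eta\le1/2$.*

*(a) In general,*

$$V_\tau\le\frac{C\sigma^2}{\eta}\Big(m+\log\sup_{(1-\eta)\tau\le t\le\tau}EN(\xi/t)\Big).$$

*(b) If, for every $t\ge\tau$, the point $\xi/t$ has exactly one foot almost surely, then $V_\tau\le16k\sigma^2$.*

*(c) If $\lambda=\lambda_g(\xi/\tau)$ and $t=(1-\eta)\tau$, then*

$$V_\tau\le16k\sigma^2+4\sigma^2\eta^{-1}\log EN_{\min}(\xi/t).$$

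**Proof** Let $\mu(s)=E[\xi|\lambda=s]$, so that $E\langle\mu(\lambda),\xi\rangle=E\|\mu(\lambda)\|^2=V_\tau$. Lemma 4 allows a different $\theta$ for each $s$.

(a) Use Lemma 4(ii) with $\theta(s)=\mu(s)/(4\sigma^2)$ and integrate over $s$. By (2), $Eh_\lambda(\xi)\le C^m\sup_tEN(\xi/t)$. By Jensen's inequality, $\log Eh_\lambda(\xi)\ge\eta V_\tau/(64\sigma^2)$.

For (b) and (c) take $\theta(s)=\mu(s)/(2\sigma^2)$, so that $EW_{\theta(\lambda)}(\xi)\ge V_\tau/(4\sigma^2)$.

(b) Apply Lemma 4(i) at level $\tau/a$ with $h=e^{-(1-a)W_{\theta(s)}}$ and integrate over $s$. At both levels the sum in (2) has exactly one term. Thus

$$1\le e^{4k(1-a)}\,E\exp\big(-(1-a)W_{\theta(\lambda)}(\xi/a)\big),$$

which implies

$$E\,\frac{1-\exp\big(-(1-a)W_{\theta(\lambda)}(\xi/a)\big)}{1-a}\le4k.$$

Let $a\uparrow1$. Fatou's lemma gives $EW_{\theta(\lambda)}(\xi)\le4k$.

(c) A nearest point is almost surely a nondegenerate local minimum. The restricted form of Lemma 4(i), with $h=1$ and $a=1-\eta$, gives

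$$Ee^{\eta W_{\theta(\lambda)}(\xi)}\le e^{4k\eta}EN_{\min}(\xi/t).$$

Apply Jensen's inequality. ■

### 2.1 Properties of Orthogonal Coordinate Mappings

Under a regular mapping a point may still have several feet, as it does on a circle. The next lemma shows that the extra feet can be discarded.

**Lemma 6** *Let $\lambda$ be regular and let $B\subset\Omega$ be open and convex. Then $\lambda(B)$ is open, and each $y\in B$ has exactly one foot in $\lambda(B)$.*

**Proof** Let $F(s,y)=Dg(s)^t(y-g(s))$. Differentiating $F(\lambda(y),y)=0$ gives $\partial_sF\cdot D\lambda=-Dg^t$, which has rank $m$. So $\partial_sF$ is invertible at $(\lambda(y),y)$, and $\lambda$ is a submersion, hence an open map.

Fix $s\in\lambda(B)$. The set $A=\{y\in B:F(s,y)=0\}$ is convex. Its subset $\{y\in A:\lambda(y)=s\}$ is nonempty and relatively closed. It is also relatively open, by continuity of $\lambda$ and local uniqueness in the implicit function theorem. Hence it equals $A$. ■

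**Theorem 7** *Let $\lambda$ be an orthogonal coordinate mapping.*

*(a) Under (L), $V(\lambda)\le C\sigma^2(m+\log N_\infty)$. If $\lambda$ is regular, then $V(\lambda)\le16\sigma^2(m^2+m+1)$.*

*(b) Under (I), $V(\lambda)\le C\sigma^2(m+\log N_Y)$. If $\lambda$ is regular, then $V(\lambda)\le C\sigma^2m$.*

**Proof** (a) Condition on $X$. The first bound is Corollary 5(a) with $\tau=1$ and $\eta=1/2$. For the second, let $B$ be the interior of the conditional support of $Y$. It is convex and contains $X$, so it contains $X+\xi/t$ almost surely for every $t\ge1$. Replace $\Lambda$ by $\lambda(B)$ and apply Lemma 6 and Corollary 5(b).

(b) Corollary 5(a) needs counts at a larger noise level, whereas $N_Y$ says nothing outside the support. We obtain the missing room from a Whitney-type decomposition.

By Khinchin's theorem, a symmetric unimodal density is a mixture of centered uniform densities (Dharmadhikari and Joag-Dev, 1988). So we may write $\xi_i=R_iT_i$ with $0<R_i\le\sigma$, where $T$ is uniform on $(-1,1)^D$ given $(X,R)$. Conditioning also on $R$ can only increase $V$.

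Fix $(X,R)$. The orthogonality equation is affine in $T$, and has at most $N^*=N_Y$ solutions at almost every point of the cube. In the regular case, Lemma 6 lets us take $N^*=1$. It suffices to prove

$$E\|E[T|\lambda]\|^2\le C(m+\log N^*). \tag{5}$$

Let $x_j=\tanh(j/10)$ for $j\in\mathbf Z$. Both gaps adjacent to $x_j$ lie within a factor $e^{1/5}$ of $(1-x_j^2)/10$. Let $\mathcal P_0$ be the partition of $(-1,1)$, up to a null set, into the intervals $(x_j,x_{j+1})$. Let $\mathcal P_1$ and $\mathcal P_2$ be the partitions into the intervals $(x_{j-1},x_{j+1})$ with $j$ odd and $j$ even, respectively. Every such interval stays inside $(-1,1)$ when doubled about its midpoint.

For an interval $\omega=(\alpha,\beta)$, define

$$b_\omega(u)=\frac{(u-\alpha)(\beta-u)}{\beta-\alpha}$$

on $\omega$, and $b_\omega=0$ elsewhere. Then $\ell_\omega=-b_\omega'$ maps $\omega$ affinely onto $(-1,1)$. We claim that, almost everywhere,

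$$u=\sum_{l=0}^2\sum_{\omega\in\mathcal P_l}a_\omega\ell_\omega(u),\qquad|a_\omega|\le C. \tag{6}$$

For $\omega=(x_{j-1},x_{j+1})$ choose $a_\omega=(1-x_j^2)/(2b_\omega(x_j))$. The gap estimates show that these coefficients are bounded. Subtract all the corresponding terms $a_\omega b_\omega$ from $(1-u^2)/2$. The remainder vanishes at every $x_j$. On each $\omega\in\mathcal P_0$ it is quadratic, with second derivative at most $C/|\omega|$ in absolute value. So it equals $a_\omega b_\omega$ there, with $|a_\omega|\le C$. Differentiation gives (6).

Apply (6) to every coordinate of $T$. This gives $T=\sum_{l=0}^2A_lT^{(l)}$. Here $Q_l$ is the box of the product partition $\mathcal P_l^D$ that contains $T$, the diagonal matrix $A_l$ is determined by $Q_l$ and has norm at most $C$, and $T^{(l)}$ is the rescaled position of $T$ in $Q_l$.

Given $Q_l$, the vector $T^{(l)}$ is uniform on the cube and so satisfies (L) with $\sigma=1$. The equation is affine in $T^{(l)}$, and the doubled box lies in the original cube. Corollary 5(a), with $\tau=1$ and $\eta=1/2$, therefore gives

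$$E\|E[T^{(l)}|\lambda,Q_l]\|^2\le C(m+\log N^*).$$

Since $E[T|\lambda]=\sum_lE\big[A_lE[T^{(l)}|\lambda,Q_l]\,\big|\,\lambda\big]$, inequality (5) follows. ■

General log-concave noise has no such product structure. We instead shrink the noise, so that the actual noise level plays the role of the larger one, and then integrate over the amount of shrinkage.

**Theorem 8** *Under (L), inequality (1) holds with each of the following values of $P$.*

*(a) $P=C\sigma^2(m+\log N_Y)\log eD$.*

*(b) $P=C\sigma^2(m\log2m+\log EN(Y))\log eD$.*

*(c) $P=C\sigma^2\big(m^2+\log(eD)\log EN_{\min}(Y)\big)$.*

*(d) $P=C\sigma^2m\log2m$, provided $\lambda_g$ is regular.*

**Proof** Condition on $X$, translate to $X=0$, and write $\delta=\mathrm{dist}(0,M)$. For $1\le\tau\le2$ let

$$\phi(\tau)=\max_{z\in M}\big(2\langle\xi,z\rangle-\tau\|z\|^2\big).$$

The maximum is attained at $z_\tau=g(\lambda_g(\xi/\tau))$, and $\phi(1)=\|\xi\|^2-\mathrm{dist}(\xi,M)^2$. The function $\phi$ is convex, with derivative $-\|z_\tau\|^2$ almost everywhere. Testing with a point nearest to $0$ gives $E\phi(\tau)\ge-\tau\delta^2$. At $\tau=1$ this is the left half of (1).

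Let $R_\tau^2=E\|z_\tau\|^2$, and let $V_\tau$ be as in Corollary 5 for $\lambda=\lambda_g(\xi/\tau)$. Since $z_\tau$ is a function of $\lambda$,

$$-\tau\delta^2\le E\phi(\tau)\le2R_\tau\sqrt{V_\tau}-\tau R_\tau^2 .$$

Hence $\delta\le R_\tau\le\delta+2\sqrt{V_\tau}$.

Suppose $V_\tau\le v(\tau)$ for a nonincreasing function $v$, and put $P_0=\int_1^2v\ge v(2)$. Then

$$\begin{aligned}E\phi(1)&=E\phi(2)+\int_1^2R_\tau^2\,d\tau\\&\le2\sqrt{P_0}\,(\delta+2\sqrt{P_0})-2\delta^2+(\delta+2\sqrt{P_0})^2\\&=-\delta^2+6\delta\sqrt{P_0}+8P_0 .\end{aligned}$$

Average over $X$ and use the Cauchy–Schwarz inequality. This proves (1) with $P=36EP_0$.

It remains to choose $v$. We always have $V_\tau\le D\sigma^2$. Corollary 5(a) with $\eta=1-1/\tau\ge(\tau-1)/2$ gives

$$V_\tau\le\frac{C\sigma^2K}{\tau-1},\qquad K=m+\log\sup_{1\le t\le2}EN(\xi/t). \tag{7}$$

Take $v$ to be the smaller of these two bounds and split the integral at $\tau=1+1/D$. This gives $P_0\le C\sigma^2K\log eD$.

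(a) For $t\ge1$, the law of $\xi/t$ is absolutely continuous with respect to that of $\xi$. Thus $K\le m+\log N_Y$.

(b) Lemma 4(iii) and (2) give $K\le Cm\log2m+\log E[N(Y)|X]$. Average over $X$ using Jensen's inequality.

(c) Use Corollary 5(c) in place of (7). With the same $\eta$, its count is taken at $t=1$. Integrate and average as before.

(d) Restrict $\Lambda$ as in the proof of Theorem 7(a). Then (7) holds with $K=m$, and Corollary 5(b) gives $V_\tau\le16k\sigma^2$. Split the integral at $\tau=1+1/m$. ■

The absorbed noise also controls the denoising error $R(M)^2=E\|g(\lambda_g(Y))-X\|^2$.

**Corollary 9** *Assume (L) or (I) and put $V=V(\lambda_g)$. Then (1) holds with $P=4V$. Moreover, for every nonempty closed set $M'$ with $d(M)\le d(M')$,*

$$R(M)\le\delta(M')+2\sqrt V .$$

**Proof** Write $R=R(M)$. Expanding the square and conditioning on $(X,\lambda_g(Y))$ gives

$$R^2-2R\sqrt V\le d(M)^2-E\|\xi\|^2\le d(M')^2-E\|\xi\|^2\le\delta(M')^2 .$$

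This proves the second claim. With $M'=M$ we obtain $\delta(M)\le R\le\delta(M)+2\sqrt V$. The middle term of (1) is therefore at most $2R\sqrt V\le2\delta(M)\sqrt V+4V$. ■

**Corollary 10** *Let $\hat M$ minimize $d$ over any family of $m$-dimensional manifolds whose nearest-point mappings are regular. Let $\delta^*$ be the infimum of $\delta$ over the family. Then*

$$R(\hat M)\le\delta^*+C\sigma\sqrt m\ \text{ under (I)},\qquad \delta(\hat M)\le\delta^*+C\sigma\sqrt{m\log2m}\ \text{ under (L)}.$$

**Proof** The first bound follows from Theorem 7(b) and Corollary 9. For the second, Theorem 8(d) gives $\delta(\hat M)^2\le\delta^{*2}+\delta(\hat M)\sqrt P+P$. This implies $\delta(\hat M)\le\delta^*+2\sqrt P$. ■

### 2.2 Remarks

Corollary 10 justifies ranking principal manifolds without ambiguity points by projection distance, as Gerber and Whitaker (2013) suggested. The ranking uses no tuning parameter and no knowledge of the noise. The corollary does not assert that such principal manifolds exist. When they do not, the bounds in terms of counts still apply.

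The signal may be deterministic, so the results also cover nonlinear least squares. In any correctly specified smooth model with $m$ parameters and noise satisfying (L), the least squares fit has risk at most $C\sigma^2(m+\log N_\infty)$. Counting parameters is thus correct up to a constant factor, unless the objective can have more than $e^{O(m)}$ stationary points.

## 3. An Algorithm for Data Sets

Let $M_1,\dots,M_J$ be candidates fitted to training data by any method. Their dimensions may differ. Let $Y_i=X_i+\xi_i$, $i\le n$, be independent held-out observations satisfying (L). Each candidate is assigned a complexity $K(y)$ in one of two ways.

- For a manifold as in Section 2, put $K(y)=m+\log N_\infty$.
- For a continuous, piecewise $C^1$ curve $g:[0,1]\to\mathbf R^D$ with $g'\ne0$, put $K(y)=1+\log N_1(y)$. Here $N_1(y)$ is the least number of intervals into which $[0,1]$ can be divided so that $\|y-g(\cdot)\|$ is monotone on each.

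For a smooth curve, $N_1(y)\le N(y)+1$. The second complexity depends only on the point $y$ at hand.

**Algorithm 1.** Given a weight $A$, select the index $\hat\jmath$ that minimizes

$$\sum_{i=1}^n\big[\mathrm{dist}(Y_i,M_j)^2+AK_j(Y_i)\big].$$

Return a point $\hat X_i$ of $M_{\hat\jmath}$ nearest to $Y_i$.

### 3.1 Model Complexity through Counting

The gain that a candidate can extract from the noise is measured by

$$G=\max_{z\in M}\big(4\langle\xi,z-X\rangle-\|z-X\|^2\big).$$

**Lemma 11** *There is a universal constant $C_0$ such that, for either complexity,*

$$E\Big[\exp\Big(\frac{G}{512\sigma^2}-C_0K(Y)\Big)\,\Big|\,X\Big]\le1 .$$

**Proof** Normalize to $X=0$ and $\sigma=1$. For a manifold, the maximum is attained at a foot of $2\xi$. Lemma 4(ii) with $\tau=\eta=1/2$ and $\theta(s)=g(s)/8$, followed by (2), gives $Ee^{G/512}\le C^mN_\infty$.

For a curve, define the functions of $s$

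$$f=2\langle\xi,g\rangle-\|g\|^2,\qquad F=4\langle\xi,g\rangle-\|g\|^2,\qquad u=(Ef'^2)^{1/2}e^{-\|g\|^2/64},$$

and put $I=\int_0^1u\,ds$. We bound $G$ from above and $N_1$ from below in terms of the deterministic number $I$.

We have $EF'^2\le4Ef'^2$, and (L) gives $Ee^{F/16}\le e^{-\|g\|^2/32}$. The fundamental theorem of calculus and the Cauchy–Schwarz inequality yield

$$Ee^{G/32}\le Ee^{F(0)/32}+\frac1{32}\int_0^1E\big[|F'|e^{F/32}\big]ds\le1+I. \tag{8}$$

Next, $f=\|\xi\|^2-\|\xi-g\|^2$ has $N_1=N_1(Y)$ monotone pieces. Put $Z=|f'|e^{-|f|/128}$. Changing variables on each piece gives $\int_0^1Z\,ds\le256N_1$.

The small-ball bound in (3) gives $E|f'|^{-1/2}\le C(Ef'^2)^{-1/4}$, and (L) gives $Ee^{|f|/256}\le2e^{\|g\|^2/128}$. By Cauchy–Schwarz, $E(Z/u)^{-1/4}\le C$ for almost every $s$. Jensen's inequality for the probability measure $u\,ds/I$ then gives

$$E\Big(\frac1I\int_0^1Z\,ds\Big)^{-1/4}\le C .$$

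Since $N_1\ge1$, it follows that $E((1+I)/N_1)^{1/4}\le C$. Combining this with (8) by Cauchy–Schwarz, we obtain $E[e^{G/256}N_1^{-1/8}]\le C$. The claim follows by taking a square root and applying Jensen's inequality. ■

The passage from Lemma 11 to an oracle inequality is the standard penalization argument (Birgé and Massart, 2001).

**Theorem 12** *If $A\ge256C_0\sigma^2$, then with probability at least $1-e^{-t}$,*

$$\frac1n\sum_{i=1}^n\|\hat X_i-X_i\|^2\le\min_j\frac1n\sum_{i=1}^n\Big[4\,\mathrm{dist}(X_i,M_j)^2+2AK_j(Y_i)\Big]+\frac{516\,\sigma^2(t+\log2J)}{n}.$$

**Proof** Condition on the $X_i$ and put $t'=t+\log2J$. Let $G_{ij}$ be the gain of $M_j$ at observation $i$, and let $X_i+z_{ij}$ be a point of $M_j$ nearest to $X_i$. By (L),

$$E\exp\Big(\frac{-2\langle\xi_i,z_{ij}\rangle-\|z_{ij}\|^2}{2\sigma^2}\Big)\le1 .$$

Apply Markov's inequality to the products over $i$, here and in Lemma 11. With probability at least $1-e^{-t}$, for all $j$,

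$$\sum_iG_{ij}\le2A\sum_iK_j(Y_i)+512\sigma^2t',\qquad\sum_i\big(-2\langle\xi_i,z_{ij}\rangle-\|z_{ij}\|^2\big)\le2\sigma^2t'.$$

If $\hat X_{ij}$ is a point of $M_j$ nearest to $Y_i$, then

$$\tfrac12\|\hat X_{ij}-X_i\|^2-\tfrac12G_{ij}\le\mathrm{dist}(Y_i,M_j)^2-\|\xi_i\|^2\le\|z_{ij}\|^2-2\langle\xi_i,z_{ij}\rangle .$$

Let $S_j$ be the criterion of Algorithm 1 minus $\sum_i\|\xi_i\|^2$. On the event above,

$$\tfrac12\sum_i\|\hat X_{ij}-X_i\|^2-256\sigma^2t'\le S_j\le\sum_i\big[2\|z_{ij}\|^2+AK_j(Y_i)\big]+2\sigma^2t'.$$

The theorem follows from $S_{\hat\jmath}\le S_j$. ■

Suppose that some candidate contains the signal and has $e^{O(m)}$ feet, that $A$ is of order $\sigma^2$, and that $n\ge t+\log2J$. The error is then $O(m\sigma^2)$, whatever the ambient dimension and however irregular the other candidates are.

### 3.2 Computational Considerations

On a polygonal line with $r$ segments, the squared distance is a convex quadratic on each segment. Thus $N_1(y)$ is found in the same $O(rD)$ pass that finds the projection.

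For $m\ge2$, any upper bound on $N_\infty$ may be used. If $g$ is polynomial of degree $r$, Bézout's theorem gives $N_\infty\le(2r-1)^m$, regardless of the coefficients. We do not have an efficient way to count feet on general manifolds. The constants above have not been optimized.

## 4. Examples

The first examples show that both terms of $m+\log N$ are necessary. The last shows that orthogonality has to be exact.

### 4.1 Sharpness

For noise uniform on $[-\sigma,\sigma]^D$, the projection onto $m$ coordinates is regular and has $V=m\sigma^2/3$. This matches Theorem 7(b).

Now let $X=0$ and $\xi\sim\mathcal N(0,\sigma^2I)$. For a compact manifold $S$ in the unit sphere, put $w=E\max_{z\in S}\langle\xi,z\rangle$ and $M=wS$. Then $V(\lambda_g)\ge w^2$. Also $\delta(M)=w$ and $d(M)^2-E\|\xi\|^2=-w^2$, so (1) forces $P\ge w^2$.

If $S$ is a great $m$-sphere, then $N_\infty=2$ and $w^2\ge m\sigma^2/C$. For the logarithmic term, let $S$ be the curve

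$$s\mapsto r^{-1/2}(\cos js,\sin js)_{j=1}^r .$$

Its feet are zeros of a trigonometric polynomial of degree at most $r$, so $N_\infty\le2r$. The parameters $2\pi l/r$, $1\le l\le r$, give $r$ orthonormal vectors. Hence $w^2\ge\sigma^2(\log r)/C$.

### 4.2 Approximate Orthogonality

We evaluate $q$ with unit tangents, so that it cannot be reduced by reparametrization. The integrand is taken to be zero where $g'=0$.

**Proposition 13** *Let $X=0$, let $Y$ be uniform on $[-1,1]^D$, and let $2\le r<D$. For every $\varepsilon>0$ there is a smooth real-valued $\lambda$ with nonvanishing gradient whose conditional expectation curve satisfies*

$$q(\lambda)^2\le\varepsilon,\qquad E\|Y-g(\lambda(Y))\|^2\ge(D-r)/3,\qquad V(\lambda)\ge r/3-\varepsilon .$$

**Proof** Divide $[-1,1]^r$ into small cubic cells. In the interior of each cell, choose a closed subcube that fills nearly all of it, and a point. Choose these points to have distinct first coordinates.

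Let $\Psi$ be a diffeomorphism of $[-1,1]^r$ that is the identity near the cell boundaries and contracts each subcube into a small ball around its point. Take the balls so small that their ranges of first coordinates are disjoint. Put $\lambda(y)=\Psi_1(y_1,\dots,y_r)$.

On the union of the subcubes, $\lambda$ identifies the cell. If the cells and the uncovered volume are small enough, some function of $\lambda$ therefore reconstructs $(Y_1,\dots,Y_r)$ with mean squared error at most $\varepsilon$. The conditional expectation does at least as well, which gives the bound on $V$.

By independence, the last $D-r$ coordinates of $g$ vanish. This gives the bound on the residual. It also shows that every tangent lies in the first $r$ coordinates, so $q^2\le\varepsilon$. ■

For this distribution, Theorem 7(b) gives $V\le C$ for every regular coordinate mapping onto a curve. Yet arbitrarily small values of $q$ allow $V$ of order $D$, even with a residual of order $D$. The protection that orthogonality provides is therefore not stable under small values of $q$. A practical consequence is that a fitted curve should be assessed by projecting onto it exactly and counting feet.

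## 5. Conclusion

The noise that a manifold can absorb is controlled by its dimension and by the logarithm of the number of solutions of its orthogonality equation. This explains why exact, smooth orthogonality needs no further regularization. It also provides a penalty for manifolds that have ambiguity points.

Two questions remain. We do not know whether the logarithmic factors in Theorem 8 are necessary, or whether $m^2$ can be replaced by $m$ in Theorem 7(a). We also do not know whether, for $m\ge2$, the counts at the observed points suffice as they do for curves. Our bounds in that case use their expectation or their maximum.

## References

J.-M. Azaïs and M. Wschebor. *Level Sets and Extrema of Random Processes and Fields*. Wiley, 2009.

G. Biau and A. Fischer. Parameter selection for principal curves. *IEEE Transactions on Information Theory*, 58(3):1924–1939, 2012.

L. Birgé and P. Massart. Gaussian model selection. *Journal of the European Mathematical Society*, 3:203–268, 2001.

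A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbf R^n$. *Mathematical Research Letters*, 8:233–248, 2001.

R. B. Davies. Hypothesis testing when a nuisance parameter is present only under the alternative. *Biometrika*, 74:33–43, 1987.

S. Delattre and A. Fischer. On principal curves with a length constraint. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 56(3), 2020.

S. Dharmadhikari and K. Joag-Dev. *Unimodality, Convexity, and Applications*. Academic Press, 1988.

J. Draisma, E. Horobeţ, G. Ottaviani, B. Sturmfels, and R. R. Thomas. The Euclidean distance degree of an algebraic variety. *Foundations of Computational Mathematics*, 16:99–149, 2016.

T. Duchamp and W. Stuetzle. Extremal properties of principal curves in the plane. *The Annals of Statistics*, 24(4):1511–1520, 1996.

E. Dudek and K. Holly. Nonlinear orthogonal projection. *Annales Polonici Mathematici*, 59:1–31, 1994.

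C. Fefferman, S. Ivanov, M. Lassas, and H. Narayanan. Fitting a manifold of large reach to noisy data. arXiv:1910.05084, 2019.

M. Fradelizi. Sections of convex bodies through their centroid. *Archiv der Mathematik*, 69:515–522, 1997.

S. Gerber and R. Whitaker. Regularization-free principal curve estimation. *Journal of Machine Learning Research*, 14:1285–1302, 2013.

E. Gross and O. Vitells. Trial factors for the look elsewhere effect in high energy physics. *European Physical Journal C*, 70:525–530, 2010.

N. R. Hansen and A. Sokol. Degrees of freedom for nonlinear least squares estimation. arXiv:1402.2997, 2014.

T. Hastie and W. Stuetzle. Principal curves. *Journal of the American Statistical Association*, 84(406):502–516, 1989.

H. Hotelling. Tubes and spheres in $n$-spaces, and a class of statistical problems. *American Journal of Mathematics*, 61:440–460, 1939.

L. Janson, W. Fithian, and T. Hastie. Effective degrees of freedom: a flawed metaphor. *Biometrika*, 102:479–485, 2015.

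B. Kégl, A. Krzyzak, T. Linder, and K. Zeger. Learning and design of principal curves. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 22(3):281–297, 2000.

M. Lotz. On the volume of tubular neighborhoods of real algebraic varieties. *Proceedings of the American Mathematical Society*, 143:1875–1889, 2015.

K. Meng and A. Eloyan. Principal manifold estimation via model complexity selection. *Journal of the Royal Statistical Society, Series B*, 83:369–394, 2021.

K. Meng and C. Perez. Principal manifold estimation with Riemannian templates. arXiv:2604.04272, 2026.

A. Prékopa. On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum*, 34:335–343, 1973.

Y. Zhang and J. Kileel. Covering number of real algebraic varieties and beyond: improved bounds and applications. arXiv:2311.05116, 2023.
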